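# Reasoning About Causal Models Given by Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Generalized structural-equations models (GSEMs)* were introduced to bring causal reasoning to dynamical systems. Halpern and Peters (2022) axiomatized several broad classes of GSEMs, but not the GSEMs that come from ordinary differential equations. We determine what happens for these, in the same propositional language. If the equations are locally Lipschitz, then five new axioms and one new rule yield a sound and complete axiomatization, and satisfiability is NP-complete. If the equations are merely continuous, then validity is $\Pi^1_1$-complete, so no effective axiomatization exists. The second result needs only two dynamical variables and point interventions. It also holds for Lipschitz equations whose initial state is known only to lie in a box.

## 1 Introduction

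Many causal questions concern systems governed by differential equations. We may ask, for instance, what one concentration would have been at noon had another been held fixed all morning. Structural-equations models (SEMs) (Pearl 2000) have too few variables to express such questions. Peters and Halpern (2021) therefore introduced GSEMs, and showed how a system of ordinary differential equations (ODEs) determines one. Halpern and Peters (2022) then extended the axiomatizations of SEMs due to Galles and Pearl (1998) and Halpern (2000) to GSEMs.

A GSEM can assign outcomes to interventions almost arbitrarily, whereas in an ODE all outcomes come from one vector field. The axioms for GSEMs thus do not say what follows from the assumption that a system obeys a differential equation. Suppose that prey and predators obey an unknown smooth autonomous ODE. With the predators held at $b$, a prey population of $a$ is at $a$ again a year later. With the prey held at $a$, a predator population of $b$ is at $b$ again a year later. It follows that, left alone, the system would stay at $(a,b)$ forever. We would like to find all valid inferences of this kind.

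For locally Lipschitz equations, we find them. Apart from standard modal reasoning and a rule for naming values, there are five principles:

- All interventions start from the same state.
- The future depends only on the present state.
- Trajectories do not merge.
- Trajectories with one free variable do not overtake each other.
- The inference in the example above is valid.

The resulting system is sound and complete in every dimension (Theorem 3.1). It stays complete for smooth, analytic, or neural-network vector fields, so the language cannot tell these classes apart. Satisfiability is NP-complete (Theorem 3.2).

GSEMs allow an intervention to have infinitely many outcomes, in part because ODEs need not have unique solutions. We show that this feature changes the answer entirely. For continuous equations in two or more variables, validity is $\Pi^1_1$-complete (Theorem 4.1), although the language has no quantifiers, arithmetic, order, or nested modalities. The cause is that the outcomes of an intervention form a *connected* set. The same thing happens with Lipschitz equations once the initial state is uncertain (Corollary 4.2).

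Earlier work on causal logic covers well-founded models with infinitely many variables (Ibeling and Icard 2019), indeterministic laws (Barbero 2023), and discrete time (Gladyshev et al. 2025). Work on causality in differential equations has studied equilibria (Mooij, Janzing, and Schölkopf 2013) and graphical calculi (Boeken and Mooij 2026). In differential dynamic logic (see, e.g., Platzer and Tan 2020), the equation is written in the formula, while here it is unknown.

The closest result to our positive one is due to Liu, Lü, and Zuazua (2026). They show that, in dimension at least two, every finite injective map extends to the time-one map of an autonomous flow. In our terms, this is the case where no variable is held fixed and all experiments have the same duration. Theorem 3.3 removes both restrictions. The new difficulty is that the $2^n-1$ flows obtained by holding variables fixed must all come from the same $n$ functions. We use two devices from their proof: transporting a standard picture by a diffeomorphism, and correcting an approximation by a Brouwer argument.

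Our negative result is related to the undecidability of spatial logics that have a connectedness predicate (Kontchakov et al. 2013). Its arithmetic step is a variant of the high undecidability of Presburger arithmetic with unary predicates (Halpern 1991; Horbach, Voigt, and Weidenbach 2017).

## 2 GSEMs for differential equations: a review

A GSEM $M$ maps a *context* $u$ (values for the exogenous variables) and an allowed intervention $I$ to a set $M(u,I)$ of *outcomes*. We recall how an ODE gives rise to one.

Fix $n\ge1$. A *field* is a continuous function $F:\mathbb R^n\to\mathbb R^n$ such that $|F(x)|\le c(1+|x|)$ for some $c$. The bound keeps solutions from escaping to infinity in finite time. For $S\subseteq\{1,\dots,n\}$, let $F^S$ be $F$ with its components outside $S$ replaced by $0$.

The GSEM $M_F$ has a real-valued variable $X_i^t$ for each $i\le n$ and $t\ge0$. Those with $t=0$ are exogenous. The allowed interventions are the finite compositions of *point interventions* $X_i^t\gets c$, where $t>0$, and *interval interventions* $X_i(a,b)\gets c$, where $0\le a<b<\infty$. An intervention is *steady on $(s,t)$ with free set $S$* if, during $(s,t)$, it leaves $X_i$ alone for $i\in S$ and holds every other $X_i$ at a single value.

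Given $I$, choose times $0=t_0<t_1<\cdots$ that tend to infinity and include those mentioned in $I$. An outcome in $M_F(u,I)$ is a function $x:[0,\infty)\to\mathbb R^n$ with $x(0)=u$ that is obtained as follows for $k=0,1,\dots$.

1. Let $S$ be the free set on $(t_k,t_{k+1})$, and let $p$ be $x(t_k)$ with the held values substituted outside $S$.
2. Take a solution $z$ of $\dot z=F^S(z)$ on $[t_k,t_{k+1}]$ with $z(t_k)=p$, and let $x=z$ on $(t_k,t_{k+1})$.
3. Let $x(t_{k+1})$ be $z(t_{k+1})$, overwritten by whatever $I$ sets at time $t_{k+1}$.

This is the semantics of Peters and Halpern (2021, Theorem 4.1). Let $\mathcal G_n^{cont}$ consist of all the models $M_F$, and let $\mathcal G_n^{lip}$ consist of those with $F$ locally Lipschitz. In the latter case outcomes are unique, and $F^S$ has a flow $\phi^S_\tau$ defined for all $\tau\in\mathbb R$. In general, we have the following classical fact (Hartman 1964, Chapter II).

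**Theorem 2.1 (Peano, Kneser):** *Let $F$ be a field, let $\tau>0$, and let $\Phi(p)$ be the set of values $z(\tau)$ of solutions of $\dot z=F(z)$ with $z(0)=p$. Then $\Phi(p)$ is nonempty and connected, and $\{(p,q):p\in K,\ q\in\Phi(p)\}$ is compact whenever $K$ is.*

An *event* is a Boolean combination of expressions $X_i^t=c$. The language $\mathcal L_n$ consists of the Boolean combinations of formulas $[I]\varphi$, where $\varphi$ is an event. The formula $[I]\varphi$ is true at $(M,u)$ if every outcome in $M(u,I)$ satisfies $\varphi$, and $\langle I\rangle\varphi$ abbreviates $\neg[I]\neg\varphi$. A formula is *valid* in a class if it is true in every context of every model in the class.

As Halpern and Peters suggest, the times and values named in formulas are rational. Outcomes may take any real values. We make one small extension: events may mention the initial values $X_i^0$. Our lower bounds do not use it.

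## 3 Axiomatizing Lipschitz equations

For $p,q\in\mathbb Q^n$ and rational $\tau>0$, let $J_{p,S,\tau}$ be the intervention that sets $X_i^1$ to $p_i$ for all $i$, and holds $X_i$ at $p_i$ on $(1,1+\tau]$ for $i\notin S$. We write
$$p\to^S_\tau q\qquad\text{for}\qquad [J_{p,S,\tau}]\bigwedge_i (X_i^{1+\tau}=q_i).$$
This says that the system goes from $p$ to $q$ in time $\tau$ when only the variables in $S$ are free.

We keep the following axioms and rule of Halpern and Peters, with their numbering.

- **D0.** Propositional tautologies.
- **D1.** $[I](X=c\Rightarrow X\ne c')$ if $c\neq c'$. (functionality)
- **D4.** $[I](X=c)$ if $I$ sets $X$ to $c$. (effectiveness)
- **D7.** $([I]\varphi\wedge[I](\varphi\Rightarrow\varphi'))\Rightarrow[I]\varphi'$. (distribution)
- **D8.** $[I]\varphi$ if $\varphi$ is a tautology. (generalization)
- **D10.** $\langle I\rangle\mathit{true}\wedge(\langle I\rangle\varphi\Rightarrow[I]\varphi)$. (unique outcomes)
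- **MP.** Modus ponens.

The system $AX_{ode}$ consists of these together with the following.

- **O1.** $[I](X_i^0=c)\Rightarrow[I'](X_i^0=c)$. (common start)
- **O2.** $\big([I]\bigwedge_{i\in S}(X_i^s=p_i)\ \wedge\ p\to^S_{t-s}q\big)\Rightarrow[I](X_j^t=q_j)$, if $I$ is steady on $(s,t)$ with free set $S$, holds $X_i$ at $p_i$ there for $i\notin S$, and does not set $X_j^t$. (Markov)
- **O3.** $\neg(p\to^S_\tau q\ \wedge\ p'\to^S_\tau q)$ if $p\ne p'$. (no merging)
- **O4.** $\neg(p\to^{\{i\}}_\tau q\ \wedge\ p'\to^{\{i\}}_\tau q')$ if $p$ and $p'$ differ only in coordinate $i$, $p_i<p'_i$, and $q_i>q'_i$. (no overtaking)
- **O5.** $\big(\bigwedge_{i\in S}p\to^{\{i\}}_\tau p\big)\Rightarrow p\to^S_\tau p$. (rest)
- **D2$^<$.** Let $C\subseteq\mathbb Q$ be a finite set that contains the values mentioned in $\psi$ and $I$, and a point from each open interval into which those values cut $\mathbb R$. From $\psi\Rightarrow\bigwedge_{c\in C}[I](X\ne c)$, infer $\neg\psi$. (naming)

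D2$^<$ adapts the rule D2$^+$ of Halpern and Peters, which asks for only one unmentioned value. They observe that D2$^+$ must be changed if the language can express order. For ODEs it must be changed even though the language cannot. To see this, take $n=1$ and let $\psi$ be $0\to^{\{1\}}_2 1$. Then $\psi$ forces $0<X_1^2<1$ under the intervention $X_1^1\gets0$. It thus excludes the values $0$, $1$, and $2$, so D2$^+$ would refute it. But $\psi$ is satisfiable.

Call a linear space of locally Lipschitz fields *rich* if its members approximate every field uniformly on compact sets. Examples are the smooth fields of compact support, the trigonometric polynomials with arbitrary real frequencies, and the ReLU networks with one hidden layer.

**Theorem 3.1:** *For every $n\ge1$, $AX_{ode}$ is sound and complete for $\mathcal G_n^{lip}$ over $\mathcal L_n$. It is also complete for the models given by any rich space of fields.*

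**Theorem 3.2:** *For every $n\geq 1$, satisfiability in $\mathcal G_n^{lip}$ is NP-complete, with times and values written in binary.*

All proofs are in Appendix A. Both theorems rest on a description of the finite sets of experimental results that an ODE can produce.

A *transition*, or *$S$-transition*, is a tuple $(S,\tau,p,q)$, where $S\neq\emptyset$, $\tau>0$ is rational, and $p,q\in\mathbb R^n$ agree outside $S$. A field *realizes* it if $\phi^S_\tau(p)=q$. An $\{i\}$-transition is *rising*, *falling*, or *stationary* according to the sign of $q_i-p_i$. Its *span* is the closed segment from $p$ to $q$.

**Theorem 3.3:** *A finite set $T$ of transitions is realized by a locally Lipschitz field iff the following conditions hold.*

- **R1.** *On each line parallel to the $i$th axis, $\{i\}$-transitions of different kinds have disjoint spans. Moreover, the gaps between consecutive endpoints of these transitions can be given positive weights so that the span of each rising or falling transition has weight equal to its duration $\tau$.*
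- **R2.** *For $|S|\ge2$, view each $S$-transition as an edge that counts $\tau$ when traversed forward and $-\tau$ when traversed backward. Then every walk with total $0$ ends where it starts.*
- **R3.** *If $T$ has a stationary $\{i\}$-transition at $r$ for every $i\in S$, then every $S$-transition with an endpoint at $r$ has both endpoints at $r$.*

*If they hold, then every rich space contains a field that realizes $T$.*

One might expect more conditions. The experiments with one free variable fix the sign of $F_i$ along many segments, and these could seem to fence in a planar trajectory. But such an experiment constrains only the component of $F$ *along* its segment. The transverse component is still free, so other trajectories can cross the segment in either direction. The proof uses this observation to build the field one dimension at a time.

## 4 Equations with many outcomes

Without the Lipschitz condition, an intervention can have a continuum of outcomes. For example, the solutions of $\dot x=2\sqrt{|x|}$ that start at $0$ take every value in $[0,1]$ at time $1$. One point of this kind is enough to rule out an axiomatization.

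**Theorem 4.1:** *For every $n\ge2$, the set of formulas of $\mathcal L_n$ that are valid in $\mathcal G_n^{cont}$ is $\Pi^1_1$-complete. In particular, it is not recursively enumerable. Hardness holds even for formulas that use only point interventions, and bounded fields that are locally Lipschitz except at one point.*

Multiple outcomes also arise from imprecise measurement. A *box context* is a product $U$ of $n$ nonempty compact intervals. Define $M_F(U,I)=\bigcup_{u\in U}M_F(u,I)$.

**Corollary 4.2:** *For every $n\ge2$, validity in $\mathcal G_n^{lip}$ with respect to box contexts is $\Pi^1_1$-complete.*

The proof passes through a problem about sets of integers. A *rule system* consists of a modulus $m\ge2$, finitely many *names*, including $\mathit{Start}$ and $\mathit{Fail}$, and finitely many rules
$$x\in P\ \wedge\ (x\bmod m)\in D\ \Longrightarrow\ \exists y\in Q\ \exists z\in R\ \ (a_0x+a_1y+a_2z=0).\tag{1}$$
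Here $P,Q,R$ are names, $D\subseteq\mathbb Z_m$, and the $a_k$ are integers.

A *solution* interprets the names as subsets of $\mathbb Z$ so that all rules hold, $\mathit{Fail}$ is empty, and $\mathit{Start}$ contains a number congruent to $1$ modulo $m$. A solution is *monotone* if the following hold.

- Its sets contain only positive integers, and $1\in\mathit{Start}$.
- For each rule there are increasing homeomorphisms $w_0=\mathrm{id},w_1,w_2$ of $[0,\infty)$ with $\sum_k a_kw_k=0$, such that $w_1(x)\in Q$ and $w_2(x)\in R$ whenever $x$ satisfies the premise.

**Lemma 4.3:** *There are a $\Sigma^1_1$-complete set $\mathcal K$ and a computable map from numbers $e$ to rule systems such that the system has a monotone solution if $e\in\mathcal K$, and has no solution otherwise.*

**Lemma 4.4:** *Let $n\ge2$. From a rule system we can compute a formula $\psi\in\mathcal L_n$ such that (a) if the system has a monotone solution, then $\psi$ is satisfiable in $\mathcal G_n^{cont}$, and (b) if $\psi$ is satisfiable in $\mathcal G_n^{cont}$, then the system has a solution.*

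Here is the idea behind (b). If we reset every variable but one, then what happens next depends only on the value $x$ of that variable. A fixed sequence of experiments therefore colors the possible values of $x$. The formula makes the colors run around a cycle, so that $x$ acquires a winding number, which serves as an unbounded integer. An event can state a linear equation between winding numbers only approximately, and only modulo the length of the cycle. But the outcomes form a connected set, so the error cannot jump by a whole cycle. The equation must then hold over $\mathbb Z$.

Thus, whether causal reasoning about ODEs can be axiomatized depends on the assumptions made about the equations and the initial state. Our results do not cover continuous equations in one variable, continuous equations that are assumed to have unique solutions, or equations whose solutions blow up.

## A Proofs

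We begin with Theorem 3.3, since Theorems 3.1 and 3.2 depend on it.

### Proof of Theorem 3.3

Suppose that $F$ realizes $T$. A solution of a locally Lipschitz equation in one variable is either constant or has nowhere-zero derivative. So $F_i$ is positive on rising spans, negative on falling spans, and zero at stationary points. Giving each gap in a rising or falling span the weight $\int 1/|F_i|$ proves R1. R2 holds because $\phi^S$ is an action of $\mathbb R$. Under the hypothesis of R3, we have $F^S(r)=0$, so $\phi^S$ fixes $r$.

Conversely, assume R1–R3. Let $C$ be the set of all coordinates of endpoints in $T$, and let $V=C^n$. An *$S$-slice* is a set $\{x:x_j=c_j\text{ for all }j\notin S\}$, where each $c_j\in C$. Each $S$-transition lies in one $S$-slice, and whether it is realized depends only on $F^S$ on that slice. Fix a smooth bump function $\chi$ that equals $1$ near $0$ and whose support contains no nonzero difference of elements of $C$.

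**Step 1: one free variable.** By R1, on each $\{i\}$-slice $L$ we can choose a smooth function $g_L(x_i)$ of compact support with these properties:

- Its zeros in $C$ are exactly the points with a stationary $\{i\}$-transition.
- It is positive on rising spans and negative on falling spans.
- The integral of $1/|g_L|$ over each gap in such a span is the weight of the gap.

Let $\chi_0$ be smooth, of compact support, and equal to $1$ near $C$. Summing over the $\{i\}$-slices $L=\{x:x_j=c_j^L\text{ for }j\ne i\}$, define
$$G_i(x)=\sum_L\Big(g_L(x_i)+\chi_0(x_i)\sum_{j\ne i}(x_j-c^L_j)^2\Big)\prod_{j\ne i}\chi(x_j-c_j^L).$$
Then $G_i=g_L$ on $L$, so $G$ realizes all transitions with $|S|=1$. The quadratic term ensures the following.

$(*)$ If $p\in V$ and $G^S(p)\ne0$, then the solution of $\dot x=G^S(x)$ with $x(0)=p$ has $x_i(t)\notin C$ for all $i\in S$ and all small $t\ne0$.

This is clear if $G_i(p)\ne0$. Otherwise, $G_j(p)\neq0$ for some other $j\in S$. Then $y=x_i-p_i$ satisfies $\dot y=\alpha(t)y+\beta(t)$, where $\alpha$ is continuous and $\beta(t)>0$ for small $t\ne0$. Since $y(0)=0$, it follows that $y(t)$ has the sign of $t$.

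**Step 2: reduction to paths and cycles.** Fix $S$ with $|S|\ge2$. If $G^S$ vanishes at an endpoint $r$ of an $S$-transition, then by R3 the transition is a loop at $r$. Every smooth field that agrees with $G$ on $V$ realizes such loops, so we set them aside.

Consider a connected component of the graph of remaining $S$-transitions. The totals of its closed walks form a finitely generated subgroup of $\mathbb Q$, say $g\mathbb Z$ with $g\ge0$. Fix a base vertex, and let $t(p)\in\mathbb R/g\mathbb Z$ be the total of a walk from it to $p$. By R2, $t$ is injective. So $t$ arranges the vertices along a line if $g=0$, and around a circle of length $g$ if $g>0$.

Replace the transitions of the component by transitions from each vertex to the next, with the forward distance as duration. A lone vertex on a circle gets a loop of duration $g$. A flow that realizes the new transitions realizes the old ones. We may thus assume that the $S$-transitions form disjoint directed paths and cycles, and that $G^S\ne0$ at their vertices.

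**Step 3: one slice at a time.** Starting with $F=G$, we treat the slices of dimension $d\ge2$ in order of increasing dimension. Throughout, $F$ is smooth, has compact support, and equals $G$ near $V$.

Let $A\cong\mathbb R^d$ be the current $S$-slice, and let $E$ be the restriction of $F^S$ to $A$. The *walls* of $A$ are its hyperplanes $x_j=c$, for $j\in S$ and $c\in C$. We construct a smooth vector field $\Delta$ on $A$, of compact support, such that

1. $\Delta=0$ near $V\cap A$;
2. on each wall $x_j=c$, all components of $\Delta$ other than the $j$th vanish;
3. $E+\Delta$ realizes the $S$-transitions in $A$.

Draw the paths and cycles that lie in $A$ as disjoint segments and circles in a separate copy of $\mathbb R^d$. Put a small disc around each vertex, with the curve running along a diameter. In $A$, put a flow box for $E$ around each vertex. Put small discs around the other points of $V\cap A$ too, and match them with discs that miss the drawing.

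We use the disc theorem (Hirsch 1976, Section 8.3): for $d\ge2$, any two families of $k$ disjoint, smooth, orientation-preserving embeddings of the closed $d$-disc in $\mathbb R^d$ differ by a diffeomorphism of $\mathbb R^d$. Such a diffeomorphism carries the drawing to disjoint, smoothly embedded, oriented curves in $A$. These meet $V$ exactly in the required vertices, in the required order, and follow the orbits of $E$ near the vertices.

By $(*)$, the curves miss the walls in punctured neighborhoods of the vertices. After a $C^1$-small perturbation away from the vertices, they meet the walls outside $V$ at only finitely many points, transversally, and one wall at a time.

Let $z$ be such a crossing, on the wall $x_j=c$. Let $w_z$ be $E(z)$ with its $j$th component replaced by $1$ or $-1$, according to the direction of the crossing. Near $z$, the curve is a graph over $s=x_j-c$. Adding $s\chi(s/\varepsilon)a$ to this graph changes its slope at $z$ by an arbitrary vector $a$, and moves the curve by only $O(\varepsilon)$. So we can make the curve tangent to $w_z$ at $z$ without creating new intersections.

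Now choose a smooth, nowhere-zero, forward velocity $v$ along the curves, with $v=E$ near the vertices and $v(z)=w_z$ at each crossing. The speed is unconstrained outside arbitrarily small neighborhoods of these finitely many points. So we can also make each arc take its prescribed duration.

It suffices to find $\Delta$ that satisfies 1 and 2 and equals $v-E$ on the curves. Locally, this is easy.

- Near $V$, and away from the curves, take $0$.
- Near a point of a curve that lies on no wall, take any smooth extension of $v-E$.
- Near a crossing $z$, take $(v-E)(\pi(x))$, where $\pi(x)$ is the nearby point of the curve with the same $j$th coordinate as $x$. On the wall, this equals $w_z-E(z)$, which satisfies 2.

A partition of unity combines these into $\Delta$.

If $A$ is given by $x_j=c_j$ for $j\notin S$, add $\Delta(x_S)\prod_{j\notin S}\chi(x_j-c_j)$ to the components of $F$ in $S$. This changes nothing near $V$. Nor does it change $F^{S'}$ on any other $S'$-slice $A'$ with $|S'|\le|S|$. Indeed, if $S'=S$, then the product vanishes on $A'$. Otherwise, there is some $j\in S\setminus S'$, and $x_j\in C$ on $A'$. By 2, only the $j$th component changes there, and $F^{S'}$ does not use it. So once all slices have been treated, $F$ realizes $T$.

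**Step 4: rich spaces.** This step follows Liu, Lü, and Zuazua (2026). For a locally Lipschitz field $F'$ close to $F$ on a large ball, let $\Gamma(F')\in\mathbb R^M$ list

- (i) $F'_i(p)$, for each pair $(i,p)$ with a stationary $\{i\}$-transition at $p$;
- (ii) the integral of $1/|F'_i|$ over each gap in a rising or falling span;
- (iii) for each arc of Step 3, the $S$-coordinates of the point that $F'^S$ reaches from its start in its prescribed duration.

If $\Gamma(F')=\Gamma(F)$, then $F'$ realizes $T$.

We claim that the derivative of $\Gamma$ at $F$, along smooth perturbations of compact support, is onto. A small bump in $F_i$ at $p$ changes just one entry of type (i). A small bump in $F_i$ inside a gap and away from $V$ changes just one entry of type (ii), and none of type (i). Each arc has a short piece that misses the walls of its slice. A small neighborhood of this piece meets no other arc of the slice, and no other slice of the same or lower dimension. A perturbation $H$ supported there moves the endpoint of the arc $\gamma$, to first order, by $\int_0^\tau U(\tau,t)H^S(\gamma(t))\,dt$. Here $U$ is the invertible fundamental matrix of the variational equation, so every direction is attained. The derivative is thus block triangular with surjective diagonal blocks, which proves the claim.

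Choose $H_1,\dots,H_M$ so that $\lambda\mapsto\Gamma(F+\sum_k\lambda_kH_k)-\Gamma(F)$ has the identity as its derivative at $0$. For small $\varepsilon$, this map is within $\varepsilon/2$ of the identity on the ball $|\lambda|\le\varepsilon$. Replace $F$ and the $H_k$ by sufficiently close members of the rich space. By Grönwall's inequality, the resulting continuous map $\Psi$, with the same target value $\Gamma(F)$ subtracted, is within $\varepsilon$ of the identity. Brouwer's theorem, applied to $\lambda\mapsto\lambda-\Psi(\lambda)$, gives a zero of $\Psi$. ∎

### Proof of Theorem 3.1

We first record an invariance. Let $h$ be a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside a bounded set, acting coordinatewise on $\mathbb R^n$. Given a locally Lipschitz field $F$, define another by $\tilde F_i(h(x))=h'(x_i)F_i(x)$.

**Lemma A.1:** *If $h$ fixes the values mentioned in $I$, then it maps the outcome in $M_F(u,I)$ to the outcome in $M_{\tilde F}(h(u),I)$. If $h$ fixes the values mentioned in $\psi$, then $\psi$ is true at $(M_F,u)$ iff it is true at $(M_{\tilde F},h(u))$.*

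*Proof.* By the chain rule, $h$ maps solutions for $F^S$ to solutions for $\tilde F^S$, for every $S$. If $h(c)=c$, then $h$ commutes with setting a coordinate to $c$, and preserves the truth of $X=c$. ∎

Note that every increasing bijection between finite subsets of $\mathbb R$ extends to such an $h$.

**Soundness.** The D axioms, O1, and O2 are immediate from the semantics and the uniqueness of outcomes. O3 holds because flows are injective, and O4 because flows on a line are increasing. The premise of O5 gives $F^S(p)=0$, from which its conclusion follows.

For D2$^<$, suppose that $\psi$ is true at $(M_F,u)$, and let $r$ be the value of $X$ under $I$. Some $h$ fixes the values mentioned in $\psi$ and $I$ and maps $r$ into $C$. By Lemma A.1, the premise of the rule is false at $(M_{\tilde F},h(u))$. So if the premise is valid, then so is $\neg\psi$.

**Completeness.** We show that every consistent formula is satisfiable. First, if $\theta$ is consistent, then for all $I$ and $X$ there is a rational $c$ such that $\theta\wedge[I](X=c)$ is consistent. Otherwise, D10 would make $\theta\Rightarrow[I](X\ne c)$ provable for all $c$, and D2$^<$ would give $\neg\theta$. We refer to adding such a conjunct as *naming $X$ under $I$*.

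Let $\psi$ be consistent. Choose a rational $\delta>0$ such that the times in $\psi$ are among $0,\delta,\dots,K\delta$. For each $I$ in $\psi$ and $k\le K$, name all the variables $X_i^{k\delta}$ under $I$. This gives vectors $x^{I,k}\in\mathbb Q^n$.

For $k<K$, let $S$ be the free set of $I$ on $(k\delta,(k+1)\delta)$, and let $p$ be $x^{I,k}$ with the held values substituted. Name all the $X_i^{1+\delta}$ under $J_{p,S,\delta}$, obtaining a vector $q$. Let $\theta$ be the consistent formula that results from all this naming. It implies each of the formulas $p\to^S_\delta q$. By D1 and D10, $q$ is determined by $S$ and $p$. By D4, it agrees with $p$ outside $S$. Let $T$ consist of the tuples $(S,\delta,p,q)$ with $S\ne\emptyset$. We check R1–R3.

By O3, the $S$-transitions form an injective partial function. So a forward step and an adjacent backward step of a walk cancel. All durations equal $\delta$, so a walk with total $0$ cancels completely. This gives R2.

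Under the hypothesis of R3, O5 shows that $\theta$ implies $r\to^S_\delta r$. Then D1, D10, and O3 give the conclusion of R3.

For R1, note that by O3 and O4 the $\{i\}$-transitions on a line form a strictly increasing partial function $f$. Suppose that $p<f(p)$ and $f(p')\le p'$, and that the two spans meet. Then $p\le p'$ and $f(p')\le f(p)$. This forces $p=p'$, a contradiction. The case of a falling and a stationary transition is symmetric.

To find the weights, extend the rising transitions by linear interpolation, and by translations near $\pm\infty$. This gives an increasing homeomorphism $f_+$ of $\mathbb R$ with $f_+(x)>x$ everywhere. Choose an increasing homeomorphism $\sigma:[0,f_+(0)]\to[0,\delta]$, and extend it to $\mathbb R$ by $\sigma(f_+(x))=\sigma(x)+\delta$. Give each gap in a rising span the increment of $\sigma$ across it. Treat falling spans symmetrically, and give all other gaps weight $1$. This proves R1.

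By Theorem 3.3, some field $F$ in the given rich space realizes $T$. By O1, $u=x^{I,0}$ does not depend on $I$. By induction on $k$, the outcome in $M_F(u,I)$ has value $x^{I,k}$ at time $k\delta$. Indeed, the flow takes $p$ to $q$, and $x^{I,k+1}$ is $q$ overwritten by what $I$ sets at time $(k+1)\delta$, by O2 and D4.

Finally, let $[I]\varphi$ occur in $\psi$. Every variable in $\varphi$ has been named under $I$. So by D1, D7, and D8, $\theta$ implies $[I]\varphi$ if the outcome satisfies $\varphi$, and implies $[I]\neg\varphi$ otherwise. In the second case, it implies $\neg[I]\varphi$ by D10. Since $\theta$ is consistent and implies $\psi$, the formula $\psi$ is true at $(M_F,u)$. ∎

### Proof of Theorem 3.2

Let $0=t_0<\dots<t_K$ consist of $0$ and the times in $\psi$. Guess the context and, for each $I$ in $\psi$, the left limit of the outcome at each $t_k>0$. By Lemma A.1, all that matters is the order of these polynomially many numbers relative to each other and to the values in $\psi$. So they can be taken to be rationals of polynomial size.

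The guess determines a truth value for $\psi$ and a tuple $(S,t_{k+1}-t_k,p,q)$ for each $I$ and $k<K$. Check that $\psi$ is true, that each $q$ agrees with $p$ outside $S$, and that the transitions satisfy R1–R3. R1 consists of comparisons and a system of linear equations and strict inequalities. R2 says that the map $t$ in Step 2 of the proof of Theorem 3.3 is injective, which can be checked with a spanning forest and a gcd computation. R3 can be checked directly. By Theorem 3.3, satisfiability is in NP.

For hardness, replace the $k$th letter of a propositional formula by $p^k\to^{\{1\}}_1p^k$, where $p^k=(k,0,\dots,0)$. This formula says that $F_1(p^k)=0$, and these conditions are independent. ∎

### Proof of Lemma 4.3

Let $\mathcal K$ be the set of indices of primitive recursive predicates on finite sequences of natural numbers that hold of all nonempty initial segments of some infinite sequence. This set is $\Sigma^1_1$-complete (Rogers 1967, Chapter 16).

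We use machines with registers $r_1,\dots,r_k$, initially zero. The instructions are *increment*, *test-and-decrement*, a single instruction *fail*, and *guess*. A guess keeps $r_1$ and gives the other registers arbitrary values.

Given an index $e$, build a machine that stores $2c+1$ in $r_1$, where $c$ codes a sequence that is initially empty. It repeatedly guesses, clears $r_3,\dots,r_k$, appends $r_2$ to the sequence, and fails if the predicate is false of the result. This machine has an infinite run iff $e\in\mathcal K$. In every run, $r_1$ is odd at every guess.

Following Minsky (1967), we code the registers as exponents. Let $\pi_1=2,\pi_2,\dots,\pi_k$ be the first $k$ primes, and let $m$ be their product. For $x\ne0$, let $\nu_i(x)$ be the exponent of $\pi_i$ in $x$. We say that $x$ *codes* the register contents $(\nu_1(x),\dots,\nu_k(x))$.

There is a name $P_q$ for each instruction $q$, with $\mathit{Start}$ and $\mathit{Fail}$ naming the initial and failing instructions. The rules are as follows. (A conclusion $\alpha x\in Q$, with $\alpha$ rational, is the case $a_2=0$, $R=Q$ of (1).)

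- If $q$ increments $r_i$ and goes to $q'$, then $x\in P_q\Rightarrow\pi_ix\in P_{q'}$.
- If $q$ goes to $q'$ when $r_i=0$, and otherwise decrements $r_i$ and goes to $q''$, then $x\in P_q\wedge\pi_i\nmid x\Rightarrow x\in P_{q'}$ and $x\in P_q\wedge\pi_i\mid x\Rightarrow x/\pi_i\in P_{q''}$.
- If $q$ guesses and goes to $q'$, then $x\in P_q\Rightarrow\exists y\in\mathit{Even}\ \exists z\in P'_q\ (x+y-z=0)$. Here $P'_q$ is a new name, with the rules $x\in P'_q\Rightarrow x\in\mathit{Odd}$ and $x\in P'_q\Rightarrow x\in P_{q'}$.
- $x\in\mathit{Odd}\Rightarrow x/2\in\mathit{Even}$, and $x\in\mathit{Even}\wedge2\mid x\Rightarrow x/2\in\mathit{Odd}$.

Suppose that there is a solution. By induction on $\nu_1$, nonzero members of $\mathit{Odd}$ have odd $\nu_1$, and nonzero members of $\mathit{Even}$ have even $\nu_1$. Some member of $\mathit{Start}$ codes the initial registers. We claim that if a nonzero $x\in P_q$ codes a reachable configuration, then the rules produce a nonzero code of a successor.

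Only a guess needs checking. There $\nu_1(x)$ is odd. If $y=0$, then $z=x$. Otherwise $\nu_1(y)$ is even, so $z\ne0$ and $\nu_1(z)=\min(\nu_1(x),\nu_1(y))$. Since $z\in\mathit{Odd}$, this minimum is $\nu_1(x)$, as required. Since $\mathit{Fail}$ is empty, we obtain an infinite run.

Conversely, fix an infinite run. Let $P_q$ consist of the positive codes of the register contents with which $q$ occurs in the run. Let $\mathit{Even}$ and $\mathit{Odd}$ be the sets of positive integers with even and odd $\nu_1$, and let $P'_q=P_{q'}\cap\mathit{Odd}$. For a rule with conclusion $\alpha x\in Q$, take $w_1(x)=w_2(x)=\alpha x$.

For a guess, let $x\in P_q$, and let $(s_1,\dots,s_k)$ be register contents that follow the corresponding configuration in the run. Then $s_1=\nu_1(x)$ is odd. By the Chinese remainder theorem, there are arbitrarily large $y$ with
$$y\equiv2^{s_1+1}\pmod{2^{s_1+2}},\qquad x+y\equiv\pi_i^{s_i}\pmod{\pi_i^{s_i+1}}\quad\text{for } i\ge2.$$
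Each has $y\in\mathit{Even}$ and $x+y\in P'_q$. So we can choose integers $0=w_1(0)<w_1(1)<\cdots$ with $w_1(x)$ of this form whenever $x\in P_q$. Interpolate linearly, and let $w_2=w_0+w_1$. This solution is monotone. ∎

### Proof of Lemma 4.4

We take $n=2$ and call the dynamical variables $X$ and $Y$. The case $n>2$ is treated at the end. We may assume that there is at least one rule.

**The formula.** Let $H\ge1$ bound $|a_0|+|a_1|+|a_2|$ over all rules. Let $B=2H+1$ and $N=mB$, so that $N>4H$. A *label* is either a name or a *phase* $\theta\in\mathbb Z_N$. Let $L$ be the number of labels. For each rule $\rho$, index $j\in\{0,1,2\}$, and label $\lambda$, choose *heights* $h(\rho,j,\lambda)$, $h(\rho,j)$, and $h(\lambda)$. The heights are distinct positive multiples of $3$.

To *probe for $\lambda$ at height $h$ at time $t$* is to set $Y^t\gets h$. A probe for a phase *succeeds* if $Y^{t+1/2}\ne h$. A probe for a name succeeds if $Y^{t+1/2}=h$.

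Let $b=3L+1$. The intervention $I_{\rho,j}$ has three stages, with probes performed in a fixed order.

1. At times $1,\dots,3L$, it probes for each $\lambda$ at the heights $h(\rho,k,\lambda)$, for $k=0,1,2$. The *declaration* $A_k$ is the set of labels $\lambda$ for which the probe at $h(\rho,k,\lambda)$ succeeds.
2. It sets $Y^b\gets h(\rho,j)$ and $X^{b+1}\gets0$. The *output* is $X^{b+2}$.
3. At times $b+2,\dots,b+L+1$, it probes for each $\lambda$ at height $h(\lambda)$. The *report* is the set of labels for which this probe succeeds.

The *seed* of an outcome is $s=X^1-2$. Note that stage 1 does not depend on $j$, and stage 3 depends on neither $\rho$ nor $j$.

A set of labels is *well formed* if its set of phases has the form $\{\theta\}$ or $\{\theta,\theta+1\}$, it does not contain $\mathit{Fail}$, and it contains a name only if it has a single phase and that phase is a multiple of $B$. For $\rho$ as in (1), a triple $(A_0,A_1,A_2)$ of well-formed sets is *$\rho$-admissible* if the following hold.

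- For all phases $\theta_k\in A_k$, the sum $\sum_k a_k\theta_k$ is congruent modulo $N$ to an integer in $[-H,H]$.
- If $A_0$ contains $P$ and a phase $Br$ with $r\in D$, then $Q\in A_1$ and $R\in A_2$.

Let $\varphi_{\rho,j}$ be the event that says the following.

- **E1.** The output is $0$ iff $s=0$, and the output is $1$ iff $s=1$.
- **E2.** The report equals $A_j$.
- **E3.** If $s\ne1$, then $(A_0,A_1,A_2)$ is $\rho$-admissible.
- **E4.** If the output is $0$, then the only phase in the report is $0$. If the output is $1/2$, then the report contains $\mathit{Start}$ and its only phase is $B$.

Each of these is a finite Boolean combination of equations between a variable and a constant. Let
$$\psi=\bigwedge_\rho\Big(\langle I_{\rho,0}\rangle(X^1=2)\ \wedge\ \langle I_{\rho,0}\rangle(X^1=3)\ \wedge\ \bigwedge_{j}[I_{\rho,j}]\varphi_{\rho,j}\Big).$$

**Part (a).** Fix a monotone solution. Let $\mu(r)=r/(1+r)$, which maps $[0,\infty)$ onto $[0,1)$. For $x=\mu(r)$, let $A(x)$ consist of the names whose sets contain $r$, together with the phases $\theta$ such that $\operatorname{dist}(Br,\theta+N\mathbb Z)<1$.

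For $x\in[0,1]$, a phase $\theta$, and a name $P$, define
$$d_\theta(x)=\operatorname{dist}\big(x,\{x':\theta\notin A(x')\}\cup\{1\}\big),\qquad d_P(x)=\operatorname{dist}\big(x,\{x':P\in A(x')\}\cup\{1\}\big),$$
where $x'$ ranges over $[0,1)$. Both sets are closed. So for $x<1$, we have $\theta\in A(x)$ iff $d_\theta(x)\ne0$, and $P\in A(x)$ iff $d_P(x)=0$.

For each rule $\rho$, define increasing homeomorphisms $f_{\rho,0},f_{\rho,1},f_{\rho,2}$ of $[0,1]$ by $f_{\rho,k}(1)=1$ and
$$f_{\rho,k}(s)=\mu(w_k(r)),\qquad\text{where }s=\tfrac13\sum_{l=0}^2\mu(w_l(r)).$$
They are increasing and sum to $3s$, so each is Lipschitz. Define $F$ on disjoint rectangles as follows.

| Rectangle | $F(X,Y)$ |
|---|---|
| $[1,4]\times[-1,1]$ | $\big(2((X-2)^2+Y^2)^{1/4},\ 0\big)$ |
| $[2,3]\times[h,h+1]$, for $h=h(\rho,k,\lambda)$ | $\big(0,\ d_\lambda(f_{\rho,k}(X-2))\big)$ |
| $[2,3]\times[h,h+1]$, for $h=h(\rho,j)$ | $\big(0,\ f_{\rho,j}(X-2)\big)$ |
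| $[0,1]\times[h,h+1]$, for $h=h(\rho,j)$ | $(Y-h,\ 0)$ |
| $[0,1]\times[h,h+1]$, for $h=h(\lambda)$ | $\big(0,\ d_\lambda(X)\big)$ |

Using nearest-point projections and cutoff functions, extend $F$ to a bounded field that is locally Lipschitz except at $(2,0)$. Take $u=(2,0)$.

Up to time $1$, the solutions are $Y=0$ and $X=2+\max(t-t_0,0)^2$, for $t_0\in[0,1]$. So the seeds are exactly the points of $[0,1]$. From time $1$ through the last probe, the seed determines the trajectory, which spends each unit interval in a single rectangle. Reading off the table, the output is $f_{\rho,j}(s)$. The probe for $\lambda$ in the report and the probe for $\lambda$ in $A_j$ both test whether $d_\lambda(f_{\rho,j}(s))$ vanishes. This gives E1 and E2. E4 follows from $\mu(0)=0$ and $\mu(1)=1/2$.

If $s<1$, then $A_k=A(\mu(w_k(r)))$ for some $r$, and these sets are well formed. Each phase in $A_k$ has a representative within distance $1$ of $Bw_k(r)$, and $\sum_ka_kBw_k(r)=0$. This gives the first condition for admissibility. If the hypothesis of the second condition holds, then $r$ satisfies the premise of $\rho$, so $w_1(r)\in Q$ and $w_2(r)\in R$. Thus E3 holds, and $\psi$ is true at $(M_F,u)$.

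**Part (b).** Now suppose that $\psi$ is true at $(M_F,u)$, where $F$ is an arbitrary field. By a *continuum* we mean a nonempty compact connected set.

*The outputs form a continuum.* The *record* of an outcome lists its initial state and its left limits at the times $\frac12,1,\frac32,\dots,b+L+\frac32$. Together with the intervention, it determines the seed, declarations, output, and report. Let $W_\rho$ be the set of triples of records of outcomes of $I_{\rho,0},I_{\rho,1},I_{\rho,2}$ that agree up to and including time $b$.

Let $\Phi$ be as in Theorem 2.1, with $\tau=1/2$. If $K$ is a continuum and $\pi:K\to\mathbb R^2$ is continuous, then $\{(\kappa,q):\kappa\in K,\ q\in\Phi(\pi(\kappa))\}$ is a continuum. This is because it is compact and projects onto $K$ with connected fibers. The set $W_\rho$ is obtained from $\{u\}$ by finitely many such steps, where $\pi$ takes the last entry of a record and applies the point interventions at that time. So $W_\rho$ is a continuum. In the same way, the records of each single intervention form a compact set.

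Let $K_\rho\subseteq\mathbb R^3$ be the image of $W_\rho$ under the three outputs. The three records in a triple have the same seed, and the seeds $0$ and $1$ both occur. So by E1, the continuum $K_\rho$ contains $\mathbf 0=(0,0,0)$ and $\mathbf 1=(1,1,1)$, and no other point of it has a coordinate equal to $0$ or $1$.

Let $E_\rho=K_\rho\cap[0,1]^3$. Map $K_\rho$ onto $E_\rho$ by fixing $E_\rho$, sending the points with a negative coordinate to $\mathbf 0$, and sending the remaining points to $\mathbf 1$. Near any point other than $\mathbf 0$ and $\mathbf 1$, this map is constant or the identity. Near $\mathbf 0$, it sends $p$ to $p$ or $\mathbf 0$. Near $\mathbf 1$, it sends $p$ to $p$ or $\mathbf 1$. So the map is continuous, and $E_\rho$ is a continuum containing $\mathbf 0$ and $\mathbf 1$. In particular, every $x\in[0,1]$ is an output.

*The output determines the report.* Take two outcomes with the same output, possibly under different interventions $I_{\rho,j}$. They have the same state at time $b+2$, since $Y$ is reset then, and the interventions agree from that time on. Following the first until time $b+2$ and the second afterward gives an outcome of the first intervention. It has the declarations of the first outcome and the report of the second. By E2, the two reports are equal.

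Write $A(x)$ for the report that goes with the output $x\in[0,1]$. By E1–E3, $A(x)$ is well formed for $x<1$, and
$$(A(p_0),A(p_1),A(p_2))\text{ is }\rho\text{-admissible for all }p\in E_\rho\setminus\{\mathbf 1\}.\tag{2}$$

*Winding numbers.* The failure of a probe for a phase is a closed condition on records. By compactness, $\{x\in[0,1]:\theta\notin A(x)\}\cup\{1\}$ is closed. Let $d_\theta(x)$ be the distance from $x$ to this set. For $x\in[0,1)$ and a phase $\theta\in A(x)$, let
$$c(x)=\theta+\frac{d_{\theta+1}(x)-d_{\theta-1}(x)}{d_{\theta-1}(x)+d_\theta(x)+d_{\theta+1}(x)}\ \in\ \mathbb R/N\mathbb Z.$$
If $A(x)$ has two phases, then both give the same value. The condition $\theta\in A(x)$ is open, so $c$ is continuous. By E4, $c(0)=0$.

Lift $c$ to a continuous function $\ell:[0,1)\to\mathbb R$ with $\ell(0)=0$. If $\theta\in A(x)$, then $\ell(x)$ is within distance $1$ of $\theta+N\mathbb Z$. If $\theta$ is the only phase in $A(x)$, then $\ell(x)\in\theta+N\mathbb Z$. Interpret each name $P$ as
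$$\{\ell(x)/B:\ x\in[0,1),\ P\in A(x)\}.$$
Since the sets $A(x)$ are well formed, this is a set of integers, and $\mathit{Fail}$ is empty. By E4, $\mathit{Start}$ contains $\ell(1/2)/B$, which is congruent to $1$ modulo $m$.

*The rules hold.* Fix $\rho$ as in (1). For $p\in E_\rho\setminus\{\mathbf 1\}$, let $e(p)=\sum_ka_k\ell(p_k)$. By (2), $e(p)$ is within distance $2H$ of $N\mathbb Z$. Since $N>4H$, the set
$$Z=\{p:|e(p)|\le2H\}=\{p:|e(p)|<N/2\}$$
is open and closed in $E_\rho\setminus\{\mathbf 1\}$. It contains $\mathbf 0$.

We claim that every $x\in[0,1)$ is the first coordinate of a point of $Z$. If not, then $x>0$ and $Z\cap\{p_0<x\}=Z\cap\{p_0\le x\}$. This set is then open and closed in $E_\rho$, contains $\mathbf 0$, and omits $\mathbf 1$. That contradicts the connectedness of $E_\rho$.

Now suppose that $P\in A(x)$ and that the residue of $\ell(x)/B$ lies in $D$. Choose $p\in Z$ with $p_0=x$. By (2), $Q\in A(p_1)$ and $R\in A(p_2)$. So all three numbers $\ell(p_k)$ are multiples of $B$, and hence so is $e(p)$. But $|e(p)|\le2H<B$, so $e(p)=0$. Thus $\ell(p_1)/B$ and $\ell(p_2)/B$ are the witnesses that $\rho$ requires.

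**More variables.** For $n>2$, let each $I_{\rho,j}$ also set the extra variables to $0$ at time $b+2$. The proof of (b) is unchanged. In (a), give the extra variables initial value $0$ and derivative $0$, multiply each rectangle by $[-1,1]^{n-2}$, and add their squares under the fourth root. ∎

### Proof of Theorem 4.1

By Lemmas 4.3 and 4.4, satisfiability is $\Sigma^1_1$-hard. The formula uses only point interventions, and the field in part (a) has the stated form. It remains to show that satisfiability is in $\Sigma^1_1$.

By Grönwall's inequality, the outcomes of the interventions in a formula stay in a fixed ball up to the last time mentioned. Cutting $F$ off outside this ball, we may assume that it is bounded and uniformly continuous. A pair $(F,u)$ can then be coded by a set of natural numbers. The code gives an integer bound $\beta$ on $|F|$, a modulus of continuity, and approximations of every accuracy to $u$ and to the values of $F$ at rational points. Being a code is an arithmetical condition. So it suffices to show that the truth of $\langle I\rangle\varphi$ is arithmetical in the code, where $\varphi$ is a conjunction of equalities and disequalities.

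Up to the last time mentioned, an outcome is given by finitely many $\beta$-Lipschitz paths that satisfy integral equations and the endpoint conditions of Section 2. Call a tuple of $(\beta+1)$-Lipschitz polygonal paths with rational vertices *$(\varepsilon,\eta)$-good* if

- it satisfies the integral equations, the endpoint conditions, and the equalities in $\varphi$ with error less than $\eta$; and
- it satisfies the disequalities in $\varphi$ with margin greater than $\varepsilon$.

Then $\langle I\rangle\varphi$ holds iff there is a rational $\varepsilon>0$ such that an $(\varepsilon,\eta)$-good tuple exists for every rational $\eta>0$. One direction follows by approximating an outcome, and the other by the Arzelà–Ascoli theorem. This condition is arithmetical in the code. ∎

### Proof of Corollary 4.2

We use the same formula $\psi$. In part (a) of Lemma 4.4, take $F=0$ on the first rectangle, and take the box context $[2,3]\times\{0\}^{n-1}$. The field is now Lipschitz, and the seeds again fill $[0,1]$. In part (b), build $W_\rho$ starting from the continuum $U$ instead of $\{u\}$. For the upper bound, code the endpoints of $U$, and replace the initial condition by membership in $U$. ∎
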